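# Ridesharing with Multidimensional Driver Location Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much revenue a ridesharing platform can lose because drivers' preferences are private. The setting is a steady-state continuum model with $n$ locations, any demand pattern, and any finite supply. Each driver has a private favorite location. Her outside option, her attachment to that location, and her tastes for all locations and trips may also be private. These are affine in a $d$-dimensional vector that has a known log-concave distribution and is independent of the favorite location. We prove that the worst-case ratio of first-best to optimal incentive-compatible revenue is $\Theta(\log(2+\min\{d,\log n\}))$. It is therefore $\Theta(\log\log n)$ when $d$ is unrestricted, and constant when $d$ is fixed. Without the favorite-location term, it is exactly $e$. The guarantees come from posted menus of routes, possibly exponentially large, and need no penalties.

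## 1 Introduction

Two drivers who are offered the same trip at the same wage rarely value it alike. They live in different places, like different neighborhoods, and have different uses for their time. A platform that knew all this could give each driver the work that suits her and pay no more than necessary. A real platform has to ask, and drivers can lie.

Rheingans-Yoo, Kominers, Ma and Parkes [2019] posed this as a mechanism design problem. In their model, a driver's only private information is her favorite location. All drivers have the same known outside option and gain the same known amount from being at their favorite. Their mechanism earns the full-information, first-best revenue if supply is unlimited or demand is symmetric. For other economies it uses the threat of penalties, and its revenue is evaluated on two-location simulations.

The broader question is how much of the first-best survives on an arbitrary network, when the platform also does not know how much a driver cares, what else she likes, or what she could earn elsewhere. This is a multidimensional screening problem. Even if tastes for locations are independent, the values of overlapping routes are correlated. Favorite locations add a separate difficulty, because they divide drivers into $n$ hidden populations that share routes but call for different wages.

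In this paper, we answer the question for tastes that are jointly log-concave and independent of the favorite location. This class includes uniform distributions on convex sets and arbitrarily correlated Gaussians truncated to convex sets. Section 2 gives the model. In Section 3, we show that a *Route Menu Mechanism* earns an

$$\Omega\!\left(\frac{1}{\log(2+\min\{d,\log n\})}\right)$$

fraction of the first-best without penalties, where $d$ is the dimension of tastes. In particular, the fraction is constant if the original model is enriched with a private outside option and a private preference intensity of this kind. When all heterogeneity is log-concave, with no separate favorite location, the sharp guarantee is $1/e$ regardless of $n$ and $d$. In Section 4, we show that no mechanism has a better order of guarantee. A loss of $\Omega(\log\log n)$ already occurs when i.i.d. uniform location values are added to the original model. Longer proofs appear in Appendix A.

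### 1.1 Related Work

The closest work is that of Rheingans-Yoo et al. [2019], which extends the network model of Bimpikis et al. [2019]. We keep their network and benchmark and enlarge the type space. Ma et al. [2022] align the incentives of drivers who have no location preferences, and Yan et al. [2020] study strategically reported compatibility in matching queues.

For a single product, profit is known to be at least $1/e$ of surplus under log-concave demand [Anderson and Renault, 2003; Dhangwatnotai et al., 2010]. Kleinberg and Yuan [2013] study this ratio in single-parameter auctions. Constant-factor results for many products typically assume independent item values [Chawla et al., 2007; Babaioff et al., 2014; Cai and Zhao, 2019]. Under unrestricted correlation, deterministic prices guarantee no positive fraction of even the optimal revenue [Hart and Nisan, 2013]. Our Lemma 3 retains the single-product constant for any number of products with jointly log-concave values and arbitrary unit costs. We know of no earlier published statement of that bound, or of the bounds for hidden populations.

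Several ingredients are borrowed. Caplin and Nalebuff [1991] derived log-concavity of discrete-choice demand from Prékopa's theorem. We combine this with Ramsey's [1927] rule of equal proportional reductions in demand. The price-scaling argument of Lemma 2 follows Chawla et al. [2019]. The map in Lemma 6 is modeled on transport proofs of the Brunn–Minkowski inequality. Our lower bound uses the equal-revenue distribution and virtual surplus in the manner of Myerson [1981].

## 2 Model

Time is discrete and the locations are $L=\{1,\dots,n\}$. Every trip $(i,j)$, including $(i,i)$, takes one period. Rider demand is stationary and riders' values are bounded.

Let $R_{ij}(f)$ be the most that the platform can collect per period from riders on $(i,j)$ when a mass $f\in[0,1]$ of drivers makes that trip. Drivers may travel empty, and the platform may ration riders or randomize fares. Thus $R_{ij}$ is concave, nondecreasing and $\kappa$-Lipschitz for some $\kappa$, with $R_{ij}(0)=0$. These are the only properties we use. Write $R(f)=\sum_{i,j}R_{ij}(f_{ij})$.

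The total mass of drivers is normalized to one. A driver's private *type* is $t=(\tau,\xi)$, and it does not change over time.

- The *favorite location* $\tau\in L$ has an arbitrary distribution $(s_\tau)_{\tau\in L}$.
- The *taste vector* $\xi\in\mathbb R^d$ is independent of $\tau$ and has a log-concave density. We allow $d=0$.

The platform knows both distributions. Making trip $(i,j)$ costs the driver

$$c_{ij}(t)=W_{ij}(\xi)-I(\xi)\cdot\mathbf 1\{i=\tau\},$$

where $W_{ij}$ and $I$ are affine. Costs include the forgone outside option, so a period off the platform is worth zero. We assume $c_{ij}(t)\ge0$, so nobody gains by driving unpaid. Drivers maximize long-run average pay minus cost.

The preferences of Rheingans-Yoo et al. [2019] are the case $d=0$ with $W_{ij}=W>I$. Long-run averages replace their discount factor close to one. Taking $\xi=(W,I)$ makes both parameters private. Further coordinates can describe tastes for each location or each trip.

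### 2.1 Steady-State Mechanisms

A *route* is a simple directed cycle of trips, possibly a single loop. Let $\mathcal C$ be the set of routes, and let $c_C(t)$ be the average of $c_{ij}(t)$ along $C$.

In a steady state, the trip frequencies of each type satisfy flow balance, so they decompose into routes. An *allocation* therefore gives each type a vector $x(t)\in\mathbb R_{\ge0}^{\mathcal C}$ of time shares with sum at most one. It induces the flow

$$f_{ij}(x)=\mathbb E\sum_{C\ni(i,j)}x_C(t)/|C|.$$

A *mechanism* is an allocation together with an average net payment $P(t)$. Its revenue is $R(f(x))-\mathbb E P(t)$. It is incentive compatible and individually rational if, for all $t,t'$,

$$u(t)\triangleq P(t)-x(t)\cdot c(t)\ \ge\ \max\{0,\ P(t')-x(t')\cdot c(t)\}.\tag{1}$$

Let $\mathrm{OPT}$ be the supremum of revenue subject to (1). A driver can always stay out or copy another type's entire behavior. Hence (1) holds in a steady-state equilibrium of any protocol, including one with penalties, lotteries or hidden destinations.

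A fully informed platform only has to cover costs. Its *first-best revenue* is

$$\mathrm{FB}=\sup_x\ \big\{R(f(x))-\mathbb E[x(t)\cdot c(t)]\big\}.$$

## 3 The Route Menu Mechanism (RMM)

**Definition 1.** A *menu* is a set of routes with a per-trip wage $w_C\ge0$ for each. A *Route Menu Mechanism* operates as follows.

1. It splits drivers at random into finitely many cohorts and posts a menu for each.
2. Each driver picks a route from her menu or stays out. The drivers on a route are spread evenly along it.
3. A driver on $C$ is dispatched around $C$ in order and receives $w_C$ per trip, with or without a rider.
4. A driver who declines a dispatch is neither paid nor fined. The same trip is offered when she is next at its origin. After any whole number of laps, she may switch routes.

Ties between choices are broken in a fixed order. Write $y^+=\max\{y,0\}$, and take a maximum over an empty set to be zero.

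**Theorem 1.** *Under any RMM, it is a dominant strategy to choose a route maximizing $w_C-c_C(t)$ and always provide service, or to stay out if this maximum is negative.*

*Proof.* This strategy earns $u=\max_C(w_C-c_C(t))^+$ per period. Under any strategy, the paid trips in the first $T$ periods consist of whole laps and fewer than $n$ further trips. A lap of $C$ yields at most $|C|u$, and an unpaid period yields at most zero. Total utility is thus at most $Tu+n\max_Cw_C$, whatever other drivers do. ∎

Let $\mathrm{RM}$ be the supremum of revenue over RMMs, so that $\mathrm{RM}\le\mathrm{OPT}\le\mathrm{FB}$. Our main guarantee is the following.

**Theorem 2.** *In every economy of Section 2,*

$$\mathrm{RM}\ \ge\ \frac{\mathrm{FB}}{11\ln\rho},\qquad\text{where }\ \rho=\min\big\{96\ln(20n),\ 1536(d+1)^2\big\}.$$

We prove it in the next two subsections.

### 3.1 A Linear Form of the Problem

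Fix shadow prices $q\in Q=[0,\kappa]^{L\times L}$ for trips, and let $q_C$ be their average along $C$. The surplus from placing type $t$ on route $C$ is $Y_C(t)=q_C-c_C(t)$.

A vector of *margins* $z\in\mathbb R_{\ge0}^{\mathcal C}$ defines a menu with wages $q_C-z_C$. Routes with negative wages would never be chosen and are left out. Let $C^*$ be a driver's choice, with the convention that staying out has margin zero. Define

$$G(z)=\mathbb E\max_C\,(Y_C-z_C)^+,\qquad \Pi^*=\sup_{z\ge0}\ \mathbb E\,z_{C^*}.$$

Here $G(z)$ is the surplus left to drivers, $G(0)$ is the total surplus, and $\Pi^*$ is what margins can collect.

**Lemma 1.** *Let $0<\alpha\le1$. If $\Pi^*\ge\alpha G(0)$ for every $q\in Q$, then $\mathrm{RM}\ge\alpha\,\mathrm{FB}$.*

This is a minimax argument (Appendix A.1), and it is the only place where cohorts are needed. The next lemma says that if a moderate rescaling of margins takes surplus from drivers, then some menu collects a good part of that surplus.

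**Lemma 2.** *For margin vectors $z,m\ge0$ and $0<a<b$,*

$$G(z+am)-G(z+bm)\le\Pi^*\ln(b/a).$$

*Proof.* The function $g(\beta)=G(z+\beta m)$ is convex and Lipschitz. If $C^*$ is the choice at margins $z+\beta m$, then $-\mathbb E\,m_{C^*}$ is a subgradient of $g$ at $\beta$. Hence $\Pi^*\ge\beta\,\mathbb E\,m_{C^*}=-\beta g'(\beta)$ for almost every $\beta$. Divide by $\beta$ and integrate. ∎

### 3.2 Constructing the Margins

In view of Lemma 2, we seek margins that leave drivers most of the surplus at scale $a$ and little of it at scale $b$, with $b/a$ small.

For Lemmas 3–5, let $(Y_C)$ be any finite collection of affine functions of the log-concave vector $\xi$. For a set $A$ of routes, write

$$G_A(z)=\mathbb E\max_{C\in A}\,(Y_C(\xi)-z_C)^+,\qquad S_A=G_A(0).$$

**Definition 2.** A vector $m\ge0$ is *$(a,b)$-calibrated* for $A$ if

$$G_A(am)\ge\tfrac78S_A\qquad\text{and}\qquad G_A(bm)\le\tfrac18S_A.$$

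We start with a single set of routes.

**Lemma 3.** *For every set $A$:*

*(i) If drivers choose from $A$, then $\sup_{z\ge0}\mathbb E\,z_{C^*}\ge S_A/e$.*

*(ii) There is $m\ge0$ such that $G_A(m/48)\ge\frac{15}{16}S_A$, and $G_A(\beta m)\le3e^{-\beta}S_A$ for all $\beta\ge0$.*

The proof is in Appendix A.2. The idea is that at profit-maximizing margins, scaling all margins up by one percent lowers the demand for *each* route by one percent. Each demand is log-concave in the scale, so this local fact bounds all demands by the same exponential at every scale.

Different favorite locations give different sets of routes, and Lemma 3 may price a shared route very differently for each. Since the platform does not observe favorites, it needs one margin per route. The exponential decay in part (ii) makes this possible.

**Lemma 4.** *For any $n$ sets $A_1,\dots,A_n$, there is a single vector $m$ that is $\big(\frac1{48},\,2\ln(20n)\big)$-calibrated for all of them.*

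*Proof.* Write $S_\tau=S_{A_\tau}$. Each set first gives up the routes that it shares with a set of much smaller surplus:

$$B_\tau=A_\tau\setminus\bigcup\{A_\sigma:\ S_\sigma<S_\tau/(16n)\}.$$

Surplus is subadditive in the set of routes, so $S_{B_\tau}\ge\frac{15}{16}S_\tau$. Every route of $\bigcup_\tau A_\tau$ survives in some $B_\tau$: among the sets containing it, take one of least surplus.

Let $m^\tau$ be given by Lemma 3(ii) for $B_\tau$, and set

$$m_C=\min\{m_C^\tau:\ C\in B_\tau\}.$$

Routes in no set get margin zero. Since $m\le m^\tau$ on $B_\tau$,

$$G_{A_\tau}(m/48)\ge G_{B_\tau}(m^\tau/48)\ge\big(\tfrac{15}{16}\big)^2S_\tau\ge\tfrac78S_\tau.$$

Now let $b=2\ln(20n)$ and fix $\sigma$. Each $C\in A_\sigma$ takes its margin from some $\tau$ with $C\in B_\tau$. Because $\tau$ did not give up $C$, we have $S_\tau\le16nS_\sigma$. Therefore

$$G_{A_\sigma}(bm)\le\sum_{\tau:\,S_\tau\le16nS_\sigma}G_{B_\tau}(bm^\tau)\le n\cdot3e^{-b}\cdot16nS_\sigma\le\tfrac18S_\sigma.\qquad∎$$

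When tastes have low dimension, the number of sets does not matter.

**Lemma 5.** *There is a single vector $m$ that is $\big(\frac1{256(d+1)},\,6(d+1)\big)$-calibrated for every set $A$.*

Here the margin of a route is the maximum of its surplus over a suitable level set of the taste density. The proof is geometric and appears in Appendix A.3.

One difficulty remains. A route has two surplus functions, one for drivers whose favorite it visits and one for everyone else. We handle them in two successive stages.

*Proof of Theorem 2.* Fix $q$. The surplus $Y_C(t)$ equals an affine function $Y^1_C(\xi)$ if $\tau\in C$, and an affine function $Y^0_C(\xi)$ if $\tau\notin C$. Neither function depends on $\tau$, because a simple cycle leaves each of its locations exactly once. Define

$$G^1(z)=\sum_\tau s_\tau\,\mathbb E\max_{C\ni\tau}(Y^1_C-z_C)^+,\qquad G^0(z)=\sum_\tau s_\tau\,\mathbb E\max_{C\not\ni\tau}(Y^0_C-z_C)^+.$$

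Since $\tau$ and $\xi$ are independent,

$$\max\{G^0,G^1\}\le G\le G^0+G^1.$$

The rest of the argument is symmetric in the superscripts, so assume $G^1(0)\ge G^0(0)$. Use whichever of Lemmas 4 and 5 has the smaller ratio $b/a$. That ratio is $\rho$.

Apply the lemma to the functions $Y^1_C$ and the $n$ sets $\{C:\tau\in C\}$, obtaining $m$. Put $z=bm$. Then $G^1(am)\ge\frac78G^1(0)$ and $G^1(z)\le\frac18G^1(0)$, so

$$G(am)-G(bm)\ge\tfrac34G^1(0)-G^0(z).\tag{2}$$

Apply the lemma again, to the affine functions $Y^0_C-z_C$ and the $n$ sets $\{C:\tau\notin C\}$, obtaining $m'$. Then $G^0(z+am')\ge\frac78G^0(z)$ and $G^0(z+bm')\le\frac18G^0(z)$. Also $G^1(z+bm')\le G^1(z)$, so

$$G(z+am')-G(z+bm')\ge\tfrac34G^0(z)-\tfrac18G^1(0).\tag{3}$$

Add (2) and (3), apply Lemma 2 to each left side, and use $G^0(z)\le G^0(0)\le G^1(0)$:

$$2\Pi^*\ln\rho\ \ge\ \tfrac58G^1(0)-\tfrac14G^0(z)\ \ge\ \tfrac38G^1(0)\ \ge\ \tfrac3{16}G(0).$$

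Since $32/3<11$, Lemma 1 completes the proof. ∎

### 3.3 Cases with a Constant Fraction of First-Best Revenue

Theorem 2 gives an absolute constant whenever $d$ is bounded. This covers the original model on every network with finite supply. It also covers the version in which $(W,I)$ is private, log-concave and independent of $\tau$.

A constant is also available in unbounded dimension if location preferences are expressed entirely through $\xi$.

**Theorem 3.** *If $I\equiv0$, then $\mathrm{RM}\ge\mathrm{FB}/e$ for all $n$ and $d$. No constant larger than $1/e$ is valid, even for $\mathrm{OPT}$ with $n=d=1$.*

*Proof.* Every $Y_C$ is now an affine function of $\xi$ alone, so Lemmas 3(i) and 1 give the guarantee.

For sharpness, take one location with $R(f)=rf$ and cost $r-\xi$, where $\xi$ is a standard exponential conditioned on $\xi\le r$. In this one-dimensional linear problem a posted wage is optimal [Myerson, 1981]. Thus $\mathrm{OPT}=\max_z z\Pr[\xi\ge z]\le\max_z ze^{-z}=1/e$, while $\mathrm{FB}=\mathbb E\xi\to1$ as $r\to\infty$. ∎

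## 4 A Matching Lower Bound

Favorite locations alone cost a constant factor, and so do log-concave tastes alone. We now show that together they can cost the full amount allowed by Theorem 2.

**The network.** Fix an integer $J\ge1$ and let $D=4^J$. The locations are the strings in $\{-1,1\}^k$ for $0\le k\le D$. They form a binary tree with $n=2^{D+1}-1$ nodes. The *tree trips* go from each node to its children and from each leaf to the root. Set

$$I=3(D+1),\qquad r=2I,\qquad W=r+3.$$

Each tree trip has a unit mass of riders of value $r$, so its revenue is $rf$. Other trips have no riders.

**The drivers.** A trip from $i$ costs $W-v_i-I\cdot\mathbf 1\{i=\tau\}$. The root has $v_i=0$, and the other values follow either of two specifications.

- **(a)** The $v_i$ are i.i.d. uniform on $[-1,1]$.
- **(b)** The vector $\xi$ is uniform on $[-1,1]^D$, and $v_i=i_k\xi_k$ for a string $i$ of length $k$. Here $d=D$.

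Drivers form groups $j=0,\dots,J$, with masses $\mu_j=2^{-j-1}$ for $j<J$ and $\mu_J=2^{-J}$. In group $j$, the favorite location is uniform among the nodes at height $h_j=2^j\sqrt D$ above the leaves.

**Theorem 4.** *Under either specification, $\mathrm{OPT}\le\dfrac{24}{J+2}\,\mathrm{FB}$.*

A driver whose favorite is at height $h$ can choose $h$ turns of a route through it, which creates surplus of order $h$ per lap. All groups therefore contribute comparably to the first-best. However, every tree route through a low node also visits that node's ancestors. A driver with a high favorite can claim the descendant that best suits her tastes and keep the extra surplus. Appendix A.4 shows that no mechanism avoids these rents.

Identical rider values are inessential. Rescale money so that $r=1$, and give each tree trip a mass $\theta\ge2$ of riders with $\mathrm U[0,1]$ values. The revenue of any outcome then changes by at most $1/\theta$.

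**Corollary 1.** *Over the economies of Section 2 with $n$ locations, taste dimension at most $d$ and $\mathrm{FB}>0$, the suprema of $\mathrm{FB}/\mathrm{OPT}$ and $\mathrm{FB}/\mathrm{RM}$ are both*

$$\Theta\big(\log(2+\min\{d,\log n\})\big).$$

*Proof.* Theorem 2 gives the upper bound. For the lower bound, use specification (b) with the largest $J$ such that $4^J\le d$ and $2^{4^J+1}-1\le n$. Pad the network with locations that have value zero, no riders, and no drivers who favor them. The proof of Theorem 4 is unaffected. If no such $J\ge1$ exists, the trivial bound $\mathrm{FB}\ge\mathrm{OPT}$ suffices. ∎

## 5 Discussion

Under log-concavity, the worst-case cost of private driver preferences grows very slowly with the size of the network. Posted routes attain the optimal order. Penalties, hidden destinations and more elaborate contracts can improve the worst-case guarantee by at most a constant factor.

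Neither distributional assumption can simply be dropped. In the example of Theorem 3, let $\xi$ equal $2^k$ with probability proportional to $2^{-k}$, for $k=1,\dots,K$, and take $r=2^K$. Then $\mathrm{FB}/\mathrm{OPT}\ge K/2$, so the loss is unbounded without log-concavity. If tastes could depend on the favorite location, each of $n$ favorites could supply one of these point masses, giving a loss of order $n$.

The results have several limits. The constants in Theorem 2 are large, and the theorem does not recover the exact first-best results of Rheingans-Yoo et al. [2019] in their two special cases. The menus depend on the type distribution and may list exponentially many routes. Whether the same guarantees can be achieved in polynomial time remains open.

# Appendix

## A Proofs

### A.1 Proof of Lemma 1

Let $R^*(q)=\max_{f\in[0,1]^{L\times L}}\{R(f)-q\cdot f\}$. This function is convex, continuous and nonnegative. Since $R$ has a supergradient in $Q$ at every point,

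$$R(f)=\min_{q\in Q}\{R^*(q)+q\cdot f\}.$$

Use a subscript to show dependence on $q$. For any allocation,

$$q\cdot f(x)-\mathbb E[x\cdot c]=\mathbb E[x\cdot Y]\le G_q(0).$$

Hence $\mathrm{FB}\le R^*(q)+G_q(0)$ for every $q$.

Each menu produces a flow $f$ and a wage bill $B$. With cohorts, the attainable pairs $(f,B)$ form a convex set $\mathcal A$. The function $R^*(q)+q\cdot f-B$ is affine on $\mathcal A$, and convex and continuous on the compact convex set $Q$. Under these conditions the minimax theorem [Sion, 1958] allows the minimum and supremum to be exchanged:

$$\mathrm{RM}=\min_{q\in Q}\Big\{R^*(q)+\sup_{\mathcal A}(q\cdot f-B)\Big\}\ge\min_{q\in Q}\{R^*(q)+\alpha G_q(0)\}\ge\alpha\,\mathrm{FB}.$$

The first inequality holds because the menu with margins $z$ has $q\cdot f-B=\mathbb E\,z_{C^*}$. The second uses $R^*\ge0$. ∎

### A.2 Proof of Lemma 3

Write $S=S_A$, which is finite because log-concave vectors are integrable. If $S=0$, take $m=0$. Assume now that $S>0$.

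**Smoothing.** Fix $\varepsilon>0$ and put $\gamma=\varepsilon\ln(|A|+1)$. For $z\in\mathbb R^A$, define

$$\Phi(z)=\varepsilon\,\mathbb E\ln\Big(1+\sum_{C\in A}e^{(Y_C-z_C)/\varepsilon}\Big),\qquad \pi_C(\xi,z)=\frac{e^{(Y_C-z_C)/\varepsilon}}{1+\sum_{C'\in A}e^{(Y_{C'}-z_{C'})/\varepsilon}}.$$

The function $\Phi$ is smooth and convex, and $G_A\le\Phi\le G_A+\gamma$. Let

$$N_C(z)=\mathbb E\,\pi_C(\xi,z)=-\partial_C\Phi(z)>0$$

be the smoothed demand for $C$. We have $\partial_{C'}N_C=\partial_CN_{C'}$, and this derivative is nonnegative when $C\ne C'$.

The function $\ln\pi_C$ is jointly concave in $(\xi,z)$. Prékopa's [1973] theorem states that integrating a log-concave function over some of its variables gives a log-concave function of the rest. Hence $N_C$ is log-concave.

**An interior optimum.** Consider $H(z)=\sum_Cz_CN_C(z)$. Observe that

$$z_CN_C(z)\le z_C\Pr[Y_C>z_C/2]+z_Ce^{-z_C/(2\varepsilon)}\longrightarrow0\quad\text{as }z_C\to\infty.$$

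So $H$ extends continuously to the compact set $[0,\infty]^A$, where an infinite margin removes a route. Let $m$ be a maximizer, and write $H^*=H(m)$.

Suppose $m_C=\infty$. Replace it by a positive number exceeding all finite coordinates of $m$. For each $\xi$, route $C$ then receives some probability $\pi_C>0$, and all other choice probabilities are multiplied by $1-\pi_C$. This strictly raises the expected margin, a contradiction. So $m$ is finite.

Next,

$$\partial_CH=N_C+\sum_{C'}m_{C'}\,\partial_CN_{C'},$$

which is positive if $m_C=0$. So $m$ is strictly positive, and all these derivatives vanish at $m$.

**Exponential decay.** By symmetry of the cross-derivatives, the first-order conditions read

$$\sum_{C'}m_{C'}\,\partial_{C'}N_C(m)=-N_C(m)\qquad\text{for every }C.$$

The concave function $\beta\mapsto\ln N_C(\beta m)$ therefore has slope $-1$ at $\beta=1$. It lies below its tangent, so $N_C(\beta m)\le e^{1-\beta}N_C(m)$. Summing with weights $m_C$ gives

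$$-\frac{d}{d\beta}\Phi(\beta m)\le e^{1-\beta}H^*.$$

Since $m$ is strictly positive, $\Phi(\beta m)\to0$ as $\beta\to\infty$. Integrating, we obtain for all $\beta\ge0$

$$\Phi(\beta m)\le e^{1-\beta}H^*,\qquad \Phi(0)-\Phi(\beta m)\le e\beta H^*.\tag{4}$$

The first inequality at $\beta=0$ gives $H^*\ge S/e$. Convexity gives $H^*\le\Phi(0)-\Phi(m)\le S+\gamma$.

**Part (i).** Let $0<\delta<1$, and let $C^*$ be the actual, unsmoothed choice at margins $(1-\delta)m$. The same choice is available at margins $m$, so

$$\delta\,\mathbb E\,m_{C^*}\ge G_A((1-\delta)m)-G_A(m)\ge\Phi((1-\delta)m)-\Phi(m)-\gamma\ge\delta H^*-\gamma.$$

The last step uses convexity of $\Phi$. The collected margin is thus at least $(1-\delta)(S/e-\gamma/\delta)$. Let $\varepsilon\to0$ and then $\delta\to0$.

**Part (ii).** By (4),

$$G_A(\beta m)\le e^{1-\beta}(S+\gamma),\qquad G_A(m/48)\ge S-\gamma-\tfrac e{48}(S+\gamma).$$

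Since $e<3$, both claims hold for sufficiently small $\varepsilon$. ∎

### A.3 Proof of Lemma 5

We first need a geometric inequality.

**Lemma 6.** *Let $K,K'\subset\mathbb R^d$ be nonempty compact convex sets, and let $Y_1,\dots,Y_k$ be affine. Put $h_i=\max_{K'}Y_i$. For $0<\lambda<1$,*

$$\int_{(1-\lambda)K+\lambda K'}\max_i\,(Y_i-\lambda h_i)^+\ \ge\ (1-\lambda)^{d+1}\int_K\max_iY_i^+.$$

*Proof.* Choose $p_i\in K'$ with $Y_i(p_i)=h_i$. Let $i(\xi)$ be the least index maximizing $Y_i(\xi)$, and define

$$T\xi=(1-\lambda)\xi+\lambda p_{i(\xi)}\qquad(\xi\in K).$$

We claim that $T$ is injective. Suppose $T\xi=T\xi'$, with $i=i(\xi)$ and $j=i(\xi')$. Applying $Y_i$ and using $Y_i(p_j)\le Y_i(p_i)$ gives $Y_i(\xi)\le Y_i(\xi')$. Likewise $Y_j(\xi')\le Y_j(\xi)$. Hence

$$Y_i(\xi)\le Y_i(\xi')\le Y_j(\xi')\le Y_j(\xi)\le Y_i(\xi).$$

Both indices are therefore maximizers at both points. The least-index rule gives $i=j$, and then $\xi=\xi'$.

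On each set where $i(\xi)=i$, the map $T$ multiplies volume by $(1-\lambda)^d$, and $Y_i(T\xi)-\lambda h_i=(1-\lambda)Y_i(\xi)$. The images of these sets are disjoint subsets of $(1-\lambda)K+\lambda K'$. Summing the integrals over them proves the inequality. ∎

*Proof of Lemma 5.* Put $a=1/(256(d+1))$ and $b=6(d+1)$. If $d=0$, take $m_C=Y_C^+$. Assume now that $d\ge1$.

**Level sets.** The density is proportional to $e^{-V}$, where $V$ is convex, lower semicontinuous and possibly infinite, with minimum zero. For $y\ge0$, the sets $K_y=\{V\le y\}$ are nonempty, compact and convex. They satisfy

$$(1-\lambda)K_y+\lambda K_{y'}\subseteq K_{(1-\lambda)y+\lambda y'}.\tag{5}$$

For every nonnegative measurable $g$, Fubini's theorem gives

$$\mathbb E\,g(\xi)=\Big(\int e^{-V}\Big)^{-1}\int_0^\infty e^{-y}\Big(\int_{K_y}g\Big)\,dy.\tag{6}$$

**The margins.** Let $h_C(y)=\max_{K_y}Y_C$. This function is nondecreasing, and it is concave by (5). If it is always negative, route $C$ contributes no surplus, so we set $m_C=0$ and disregard it. Otherwise define

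$$y_C=\min\{y\ge0:\ h_C(y)\ge0\},\qquad m_C=h_C(y_C+1).$$

The minimum exists by compactness. Concavity and $h_C(y_C)\ge0$ imply

$$h_C\big(y_C+\tfrac1{16}\big)\ge\tfrac1{16}m_C,\qquad h_C(y_C+b)\le bm_C.\tag{7}$$

Fix a set $A$. Write $U_\beta=\max_{C\in A}(Y_C-\beta m_C)^+$ and $A(y)=\{C\in A:y_C\le y\}$.

**The small scale.** On $K_y$, only routes in $A(y)$ contribute to $U_0$. Apply Lemma 6 to these routes with

$$K=K_y,\qquad K'=K_{y+1/16},\qquad \lambda=\frac1{16(d+1)}.$$

By (7), $\lambda h_C(y+\frac1{16})\ge am_C$ for all $C\in A(y)$. Hence

$$\int_{K_{y+1/16}}U_a\ \ge\ (1-\lambda)^{d+1}\int_{K_y}U_0\ \ge\ \tfrac{15}{16}\int_{K_y}U_0.$$

By (6), $G_A(am)\ge\frac{15}{16}e^{-1/16}S_A\ge\frac78S_A$.

**The large scale.** Suppose $\xi\in K_y$ and $Y_C(\xi)>bm_C$. Then $h_C(y)>h_C(y_C+b)$ by (7), so $y>y_C+b$. Thus $U_b$ vanishes on $K_y$ when $y\le b$. When $y>b$, we have $U_b\le\max_{C\in A(y-b)}Y_C^+$ on $K_y$.

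For $y>b$, apply Lemma 6 to $A(y-b)$ with $K=K_y$, $K'=K_{y-b}$ and $\lambda=\frac12$. All the maxima over $K'$ are nonnegative, so (5) gives

$$\int_{K_y}U_b\ \le\ 2^{d+1}\int_{K_{y-b/2}}U_0.$$

By (6), $G_A(bm)\le2^{d+1}e^{-b/2}S_A=(2e^{-3})^{d+1}S_A\le\frac18S_A$. ∎

### A.4 Proof of Theorem 4

Write a type as $t=(\tau,v)$ and put $\ell=D+1$. Let $\nu(C)$ count the trips of $C$ that are not tree trips. The routes with $\nu(C)=0$ are exactly the root-to-leaf cycles, which have length $\ell$. Rider revenue minus driver cost, per period on route $C$, is

$$Y_C(t)=\frac1{|C|}\Big(I\cdot\mathbf 1\{\tau\in C\}+\sum_{i\in C}(v_i-3)-r\,\nu(C)\Big).\tag{8}$$

**Best downward paths.** For a node $i$ of height at least $h$, let $X(i,h)$ be the largest sum of values along a downward path of $h$ steps from $i$, excluding $i$ itself. Both specifications have the following properties.

1. Value vectors at different depths are independent, and each non-root value is uniform on $[-1,1]$.
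2. The law of $X(i,h)$ depends only on $h$. The best path is almost surely unique, and by symmetry its endpoint is uniform among the descendants $h$ steps below $i$.
3. $\mathbb E X(i,h)\ge h/3$. Indeed, always taking the better child gains $1/3$ per step in expectation under (a), and $1/2$ under (b).
4. $\operatorname{Var}X(i,h)\le h$.

For the last property, changing all values at one depth changes $X(i,h)$ by at most $2$. A function of $h$ independent inputs, each of which can change it by at most $2$, has variance at most $h$ [Boucheron et al., 2013, Corollary 3.2].

**The first-best.** Assign each driver the root-to-leaf cycle through her favorite that follows her best path below it. The values from the root down to her favorite have mean zero, and $I=3\ell$. Hence

$$\mathrm{FB}\ge\sum_{j=0}^J\frac{\mu_jh_j}{3\ell}=\frac{(J+2)\sqrt D}{6\ell}.\tag{9}$$

**Information rents.** Take any mechanism satisfying (1). Its revenue is $\mathbb E[x(t)\cdot Y(t)-u(t)]$, and

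$$u(t)-u(t')\ge x(t')\cdot\big(Y(t)-Y(t')\big).\tag{10}$$

Let $u_j$ be the mean utility in group $j$. For $j<J$ we have $\sum_{k>j}\mu_k=\mu_j$, so

$$\mathbb E\,u=u_0+\sum_{j<J}\mu_j(u_{j+1}-u_j).$$

For each $j<J$, let $\mathbb E_j$ denote expectation under any coupling of a type $t'$ from group $j$ with a type $t$ from group $j+1$. By (8), every $Y_C$ is at most $D/\ell$. Group $J$ therefore generates surplus at most $\mu_JD/\ell=\sqrt D/\ell$. Using (10) and $u_0\ge0$, we obtain

$$\mathrm{OPT}\le\frac{\sqrt D}\ell+\sum_{j<J}\mu_j\,\mathbb E_j\max_C\big(2Y_C(t')-Y_C(t)\big)^+.\tag{11}$$

**The coupling.** Fix $j<J$ and put $h=h_j\le D/2$. Draw $t=(\tau,v)$ from group $j+1$, so that $\tau$ has height $2h$. Call the $h$ depths immediately below $\tau$ the *middle depths*.

Let $\tau'$ be the endpoint of the best $h$-step downward path from $\tau$ under $v$. Form $v'$ from $v$ by redrawing the value vectors at all middle depths independently.

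The node $\tau'$ is uniform at height $h$. It depends only on $\tau$ and the discarded middle values, so it is independent of $v'$. Thus $t'=(\tau',v')$ has the distribution of group $j$.

By (8),

$$|C|\big(2Y_C(t')-Y_C(t)\big)=I\big(2\cdot\mathbf 1\{\tau'\in C\}-\mathbf 1\{\tau\in C\}\big)+\sum_{i\in C}(2v'_i-v_i-3)-r\,\nu(C).$$

Every term of the sum is nonpositive, and $r=2I$. The expression can therefore be positive only if $\nu(C)=0$ and $\tau'\in C$. Such a route also visits the ancestor $\tau$, and the expression then equals $\sum_{i\in C}(2v'_i-v_i)$. This is at most

$$Z=Z_1+2Z_2-X(\tau,h)+X(\tau',h).$$

Here $Z_1$ sums $v$ from the root down to $\tau$, and $Z_2$ sums $v'$ over the $h$ steps from $\tau$ to $\tau'$. Both $X$ terms are evaluated under $v$.

The variables $Z_1$ and $Z_2$ have mean zero and variances at most $D/3$ and $h/3$. Since $\tau'$ is independent of the values below the middle depths, the two $X$ terms have the same law. Their means cancel, and the triangle inequality in $L^2$ gives

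$$\mathbb E Z^+\le\sqrt{D/3}+2\sqrt{h/3}+2\sqrt h\le3\sqrt D.$$

Each expectation in (11) is thus at most $3\sqrt D/\ell$, so $\mathrm{OPT}\le4\sqrt D/\ell$. Together with (9), this gives $\mathrm{OPT}\le24\,\mathrm{FB}/(J+2)$. ∎
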